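# A Duality-Free Proof of the Learnability of TCat-Concepts with Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of Joachims' bound on the expected error of a Support Vector Machine (SVM) for TCat-concepts. The proof rests on one observation: a suitable linear combination of the SVM solution and its leave-one-out solutions satisfies all training constraints. Comparing the optimum with this single feasible point replaces the dual program, the Lagrange multipliers, and strong duality. The argument covers unbiased and biased hyperplanes with the original constants, and it gives an explicit range for the parameter $C$.

## 1. INTRODUCTION

Why can an SVM learn a text classifier from fewer documents than there are words in the lexicon? Joachims [6] answered this question for a model of text-classification tasks called TCat-concepts. His main result [6, Theorem 2] bounds the expected error in terms of word-frequency statistics.

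The original proof uses Lagrangian duality twice. A saddle-point calculation bounds the margin, and a leave-one-out theorem, quoted from [7], turns the margin into an error bound. Most of the difficulty lies in the quoted theorem. The simplest earlier proof of its separable case that I know, due to Raginsky and Recht [9], also works with the dual program, and it treats only unbiased hyperplanes.

This paper removes both uses of duality. The tools that remain are the Cauchy–Schwarz inequality and the derivative of a quadratic in one variable. The contribution is the proof, in particular the feasible point (3) below. The bound itself is due to Joachims.

Sections 2 and 3 define the learner and the tasks. Section 4 proves the theorem in three steps. The later sections compare the proof with earlier ones and discuss its assumptions, and the proof does not depend on them.

## 2. SUPPORT VECTOR MACHINES

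A training sample consists of examples $(\vec x_j,y_j)$ with $\vec x_j\in\mathbb R^N$ and $y_j\in\{-1,+1\}$. An SVM selects a function $g(\vec x)=\vec w\cdot\vec x+\theta$ and classifies by its sign. The *unbiased* SVM fixes $\theta=0$, while the *biased* SVM leaves $\theta$ free. Throughout, $\rho=1$ in the unbiased case and $\rho=2$ in the biased case.

**Optimization Problem 1 (Soft margin).**

$$\textit{minimize:}\quad \tfrac12\|\vec w\|^2+C\sum_j\xi_j,\qquad\text{where }\ \xi_j=\max\{0,\,1-y_jg(\vec x_j)\}$$

**Optimization Problem 2 (Hard margin, $C=\infty$).**

$$\textit{minimize:}\quad \tfrac12\|\vec w\|^2\qquad\textit{subj. to:}\quad \forall j:\ y_jg(\vec x_j)\ge1$$

A function is called *feasible* if it satisfies the constraints of OP2. If all training examples have the same label $y$, the biased solutions are the constants $\theta$ with $y\theta\ge1$. They all define the same classifier, and we take $g\equiv y$.

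A solution $g$ of OP2 has two elementary properties.

**(A)** *If $g'$ is feasible and has weight vector $\vec w'$, then $\vec w\cdot(\vec w'-\vec w)\ge0$.*

Indeed, $g+\epsilon(g'-g)$ is feasible for $0\le\epsilon\le1$. So the derivative of $\frac12\|\vec w+\epsilon(\vec w'-\vec w)\|^2$ at $\epsilon=0$ is non-negative.

**(B)** *In the biased case, each label $y$ that occurs in the sample has an example $(\vec x_j,y)$ with $y\,g(\vec x_j)=1$.*

If only one label occurs, this is our convention. Otherwise $\vec w\ne0$. If (B) failed for $y$, then $(1-\epsilon)g-\epsilon y$ would be feasible for small $\epsilon>0$, and it has a shorter weight vector.

## 3. PROPERTIES OF TEXT-CLASSIFICATION TASKS

A document is represented by its vector $\vec x$ of term frequencies. These are non-negative, so any two documents satisfy $\vec x\cdot\vec x'\ge0$. The model of [6] makes two assumptions.

**Zipf's Law.** In every document, the non-zero term frequencies in decreasing order are $\kappa/(r+k)^\phi$ for $r=1,\dots,d$, where $d$ is such that they add up to the document length $l$. Reordering coordinates does not change a norm, so every document has

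$$\|\vec x\|^2=R^2:=\sum_{r=1}^d\left(\frac{\kappa}{(r+k)^\phi}\right)^2. \tag{1}$$

**Fixed Counts per Word Set.** The class of a document determines how often it uses each of several sets of words.

**Definition 1 (TCat-concepts [6]).** *The concept $TCat([p_1:n_1:f_1],\dots,[p_s:n_s:f_s])$ is given by disjoint word sets of sizes $f_1,\dots,f_s$. The term frequencies in set $t$ add up to $p_t$ in every positive document and to $n_t$ in every negative document.*

With such a concept we associate the numbers

$$a=\sum_{t=1}^s\frac{p_t^2}{f_t},\qquad b=\sum_{t=1}^s\frac{p_tn_t}{f_t},\qquad c=\sum_{t=1}^s\frac{n_t^2}{f_t},\qquad K=\frac{a+2b+c}{ac-b^2}. \tag{2}$$

As in [6], the case $(p_t)=(n_t)$ is excluded. By Cauchy–Schwarz, $ac-b^2>0$ unless these two vectors are proportional, which distinct vectors with the same sum $l$ cannot be. Should they be proportional with different sums, then $K=\infty$ and there is nothing to prove. So assume $0<K<\infty$.

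## 4. A PRIMAL PROOF OF LEARNABILITY

The first step bounds the leave-one-out loss by the length of the weight vector. The second step writes down a short weight vector for any TCat-concept. The third step shows that the slacks vanish and takes expectations.

### 4.1 Step 1: Bounding the Leave-One-Out Loss

**Lemma 1 (Leave-one-out loss).** *Consider $n+1\ge2$ examples with $\|\vec x_i\|\le R$ and $\vec x_i\cdot\vec x_j\ge0$. Let $g$ solve OP2 on all of them, and let $g_i$ solve OP2 with example $i$ removed. Denote the weight vectors by $\vec w$ and $\vec w_i$, and put $\ell_i=\max\{0,\,1-y_ig_i(\vec x_i)\}$. Then*

$$\sum_i\ell_i\le\rho R^2\|\vec w\|^2 .$$

**Proof.** Let $i$ range only over the indices with $\ell_i>0$. We may assume there is at least one. Define

$$\bar g=\frac1\Lambda\Big(g+\sum_i\frac{g_i}{\ell_i}\Big)\qquad\text{with}\qquad\Lambda=\sum_i\frac1{\ell_i}. \tag{3}$$

This function is feasible for the whole sample. To see this, fix any example $j$. The term $y_jg_i(\vec x_j)/\ell_i$ is at least $1/\ell_i$ if $i\ne j$, and it equals $1/\ell_i-1$ if $i=j$. These terms therefore add up to at least $\Lambda-1$, and $y_jg(\vec x_j)\ge1$ supplies the missing unit.

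Property (A) for the solution $g$ and the feasible function $\bar g$ gives $\vec w\cdot(\vec w+\sum_i\vec w_i/\ell_i)\ge\Lambda\|\vec w\|^2$. This is the first inequality in the chain

$$\|\vec w\|^2\;\ge\;\sum_i\frac{\vec w\cdot(\vec w-\vec w_i)}{\ell_i}\;\ge\;\sum_i\frac{\|\vec w-\vec w_i\|^2}{\ell_i}\;\ge\;\sum_i\frac{\ell_i}{\rho R^2}, \tag{4}$$

which implies the lemma. The second inequality is (A) for the solution $g_i$ and the feasible function $g$, namely $\vec w_i\cdot(\vec w-\vec w_i)\ge0$.

For the third we show $\ell_i^2\le\rho R^2\|\vec w-\vec w_i\|^2$. Since $g$ is feasible,

$$\ell_i\le y_i\,(g-g_i)(\vec x_i). \tag{5}$$

In the unbiased case the right side is $y_i(\vec w-\vec w_i)\cdot\vec x_i$, and Cauchy–Schwarz gives the claim.

In the biased case the label $-y_i$ occurs in the sample, since otherwise $g_i\equiv y_i$ and $\ell_i=0$. By (B), some example $j$ with this label has $y_jg_i(\vec x_j)=1$, and hence $0\le y_j(g-g_i)(\vec x_j)$. Adding this to (5) cancels the thresholds:

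$$\ell_i\le y_i\,(\vec w-\vec w_i)\cdot(\vec x_i-\vec x_j).$$

Since $\|\vec x_i-\vec x_j\|^2\le2R^2$, Cauchy–Schwarz again gives the claim. $\square$

### 4.2 Step 2: A Separator for TCat-Concepts

**Lemma 2 (Explicit separator).** *There is a vector $\vec u$ with $\|\vec u\|^2=K$ such that $y\,\vec u\cdot\vec x=1$ for every example $(\vec x,y)$ of the TCat-concept.*

**Proof.** Give each word in set $t$ the weight

$$v_t=\frac{(b+c)\,p_t-(a+b)\,n_t}{(ac-b^2)\,f_t},$$

and give any other word the weight $0$. On positive and negative documents, respectively, $\vec u\cdot\vec x$ equals

$$\sum_tp_tv_t=\frac{(b+c)a-(a+b)b}{ac-b^2}=1,\qquad \sum_tn_tv_t=\frac{(b+c)b-(a+b)c}{ac-b^2}=-1.$$

These two identities also give

$$\|\vec u\|^2=\sum_t(f_tv_t)\,v_t=\frac{(b+c)+(a+b)}{ac-b^2}=K.\qquad\square$$

### 4.3 Step 3: Learnability of TCat-Concepts

The proof in [6] takes $C$ sufficiently large for all slacks to be zero. The next lemma justifies this step and gives a threshold.

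**Lemma 3 (Vanishing slacks).** *If $C\ge K$, then on any sample from the TCat-concept every solution of OP1 solves OP2.*

**Proof.** Let $g$ solve OP1, and let $\xi$ be its largest slack. The functions $\vec u\cdot\vec x$ and $g(\vec x)+\xi\,\vec u\cdot\vec x$ have no slack. Comparing $g$ with the first gives $\frac12\|\vec w\|^2+C\xi\le\frac12K$, so that $\vec w\cdot\vec u\le\frac12\|\vec w\|^2+\frac12K\le K-C\xi$. Comparing $g$ with the second then gives

$$C\xi\;\le\;\xi\,\vec w\cdot\vec u+\tfrac12K\xi^2\;\le\;K\xi-\big(C-\tfrac12K\big)\xi^2 .$$

For $C\ge K$ this forces $\xi=0$. So $g$ is feasible, and on feasible functions the two objectives agree. $\square$

**Theorem 1 (Learnability of TCat-concepts; Theorem 2 of [6]).** *Let examples be drawn i.i.d. from any distribution whose documents obey Zipf's law and the concept $TCat([p_1:n_1:f_1],\dots,[p_s:n_s:f_s])$, with $p_t\ne n_t$ for some $t$. Let $R,a,b,c,K$ be as in (1) and (2). For every $C\in[K,\infty]$, the SVM trained on $n\ge1$ examples has expected error*

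$$\mathcal E\big(Err^n(h_{SVM})\big)\;\le\;\rho\,\frac{R^2}{n+1}\;\frac{a+2b+c}{ac-b^2},$$

*where $\rho=1$ for the unbiased SVM and $\rho=2$ for the biased SVM.*

**Proof.** By Lemma 3 it suffices to treat OP2. Draw $n+1$ examples and use the notation of Lemma 1. Each $g_i$ is trained on $n$ examples that are independent of example $i$, and $\ell_i\ge1$ whenever $y_ig_i(\vec x_i)\le0$. Hence $\mathcal E(Err^n(h_{SVM}))\le\mathcal E(\ell_i)$ for every $i$. The separator of Lemma 2 is feasible, so $\|\vec w\|^2\le K$. Summing over $i$ and applying Lemma 1 yields

$$(n+1)\,\mathcal E\big(Err^n(h_{SVM})\big)\;\le\;\mathcal E\Big(\sum_i\ell_i\Big)\;\le\;\rho R^2K.\qquad\square$$

## 5. COMPARING THE PROOF WITH EARLIER PROOFS

The classical route to a leave-one-out bound has three stages. It obtains optimal dual variables $\alpha_i$ from strong duality, derives $\sum_i\alpha_i=\|\vec w\|^2$, and shows that a leave-one-out error forces $\alpha_i$ to be large. However much the last stage is shortened, this route depends on an existence theorem for multipliers. The chain (4) needs no such theorem, because it treats all left-out examples at once through a point whose feasibility can be read off. Table 1 lists the differences.

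| | Joachims [6] | Raginsky and Recht [9] | This paper |
|---|---|---|---|
| Strong duality | used | used | not used |
| Leave-one-out bound | quoted from [7] | dual optima of the full and reduced samples, two dual estimates, one optimized parameter | one feasible point and the chain (4) |
| Biased SVM | via stable solutions | not treated | one added inequality |
| TCat margin | reduced program, saddle point, matrix inverse | not treated | substitution |
| Finite $C$ | sufficiently large | not treated | $C\ge K$ |

**Table 1: Ingredients of the three arguments.**

The simplification costs nothing in the constants. The proof even bounds the expected hinge loss $\mathcal E(\ell_i)$ by the same quantity. For the three tasks modeled in [6], $K$ equals $0.2331$, $0.1802$, and $7.4123$. The value $C=1000$ used there is therefore well within the range of Theorem 1.

## 6. SENSITIVITY ANALYSIS: THE ROLES OF $\rho$ AND $C$

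**The Factor $\rho$.** Both constants in Lemma 1 are attained. Take the unit vectors $\vec e_1$ and $\vec e_2$ with labels $+1$ and $-1$, so that $R=1$ and $\|\vec w\|^2=2$. The unbiased SVM has $\ell_1=\ell_2=1$, and the biased SVM has $\ell_1=\ell_2=2$.

**The Parameter $C$.** The requirement that $C$ be large appears in the proof of [6, Theorem 2] but not in its statement. It cannot be dropped. Give the two documents above probability $1/2$ each. They form the concept $TCat([1:0:1],[0:1:1])$ with $K=2$, so the biased bound for $n=9$ is $0.4$.

Let $y$ be the majority label of the sample. On the document with this label, a solution of OP1 has $y\,g\ge1$, since otherwise a small shift of $\theta$ would lower the total slack. Comparison with the zero function gives $\|\vec w\|^2\le18C$, so $y\,g\ge1-6\sqrt C$ on the other document. For $C<1/36$ both documents thus receive the same label, and the error is $0.5$.

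## 7. LIMITATIONS OF THE PROOF AND OPEN QUESTIONS

Like the original theorem, Theorem 1 concerns noise-free concepts. The auxiliary bound [6, Theorem 1] also applies to inseparable data. That case plays no part in the learnability theorem and is not proved here. It would be interesting to know whether a variant of (3) handles it equally briefly, especially for biased hyperplanes.

The result is also a bound in expectation only. Sharp high-probability bounds for the unbiased SVM are proved in [3] by deleting many examples at once. I do not know whether the present construction simplifies that argument.

## 8. RELATED WORK

The model and the theorem are from Joachims [6]. The vector in Lemma 2 is the stationary point of his Lagrangian calculation. Here it is only written out and checked directly.

Expressing expected error through leave-one-out error goes back to Luntz and Brailovsky [8]. The radius-margin bound is due to Vapnik and Chervonenkis [11]; see also [10]. Jaakkola and Haussler [4], Joachims [5], and Zhang [12] give further leave-one-out bounds in terms of dual variables. The device of handling the threshold through other support vectors appears in dual form in [5, 10]. For unbiased hyperplanes, the hinge-loss inequality of Lemma 1 is stated and proved by Raginsky and Recht [9, Section 4], who trace it to [11].

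Closest in spirit are two papers by Hanneke and Kontorovich. In [2] they reprove the expected-error rate for both kinds of hyperplanes and carry out many of the steps in the primal space. In [3] they average the separators obtained by deleting constraints, and they analyze the mean through Karush–Kuhn–Tucker multipliers. I have not seen the feasible combination (3), with its weights $1/\ell_i$, in earlier work.

Properties (A) and (B) are textbook facts, (A) being the usual inequality for projection onto a convex set. Lemma 3 is an instance of the exact-penalty principle [1].

## 9. SUMMARY AND CONCLUSIONS

This paper proves the learnability of TCat-concepts directly from the primal definition of the SVM. Each leave-one-out solution violates at most one constraint. Dividing it by the size of its violation makes the shortfall exactly one, and a single copy of the full solution then repairs all shortfalls together. Combined with an explicit separator, this gives Joachims' bound with its original constants for both unbiased and biased SVMs.
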